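# Chebyshev Surrogates for Kernel Regression from a Bounded Number of Noisy Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Training inputs are often measured with noise of unknown law, and each input can be measured only a few times. It is known that one noisy copy per input does not suffice for learning, while a random and unbounded number suffices for certain analytic kernels. What a fixed budget of $k$ copies can achieve has remained open. We answer this question for the squared loss and every dot-product kernel on the sphere. In every dimension, the error floor is governed by the tail of the kernel's Chebyshev series beyond degree $\Theta(k)$. For the Laplace and ReLU neural tangent kernels, the minimax excess risk from $n\ge k^8$ examples is $\Theta\big((k\min\{k,\log n\})^{-1/4}\big)$. The Gaussian kernel has floor $e^{-\Theta(k\log k)}$. If the noise variance may be as large as $3$, a polynomial kernel of degree $p$ needs exactly $2p$ copies. The upper bounds are attained by **C**hebyshev **S**urrogate **D**escent (`CSD`), which runs gradient descent with a polynomial kernel that need not be positive semidefinite.

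## 1. Introduction

Kernel methods are a standard tool for nonlinear prediction, and they also describe the training of wide neural networks (Jacot et al., 2018). Their guarantees assume that the training inputs are known exactly. When inputs come from sensors, laboratory assays or simulations, the learner has only noisy measurements. The noise may be unbiased and yet have a law that is unknown and varies with the input.

Cesa-Bianchi, Shalev-Shwartz and Shamir (2010; 2011) studied a model in which the learner may request independent noisy copies of each input. The noise is assumed only to have mean zero and bounded variance. They proved that learning from one copy is impossible, even for linear predictors. They also obtained sublinear regret for Gaussian and analytic dot-product kernels, using unbiased estimates of the feature map. These estimates consume a random number of copies with no upper bound. The authors observed that capping this number introduces bias, and they left open whether the one-copy lower bound can be strengthened for nonlinear kernels.

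The gap is widest for kernels of finite smoothness. The power series of the Laplace and neural tangent kernels have radius of convergence one, so the bounds of Cesa-Bianchi et al. are infinite for inputs of unit norm. One can instead average the $k$ copies. This locates the input to within $k^{-1/2}$ and gives excess risk $O(k^{-1/4})$, because the predictors are Hölder continuous of order $1/2$. No matching lower bound was known. This leads to the following question.

> *How accurately can a kernel predictor be learned from at most $k$ noisy copies of each input, and which property of the kernel determines the answer?*

### 1.1 Contributions

- **The `CSD` Algorithm (§3).** We truncate the Chebyshev series of the kernel and estimate the resulting polynomial without bias. We show that gradient descent tolerates the loss of positive semidefiniteness.
- **A Characterization for Every Kernel (§4, §5).** We prove upper and lower bounds in terms of the same Chebyshev tail. Neither depends on the dimension. The lower bound holds for arbitrary learners, even when the noise is bounded and its law is known.
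- **Sharp Rates (§4).** No fixed number of copies permits consistent learning with a non-polynomial kernel. For standard kernels, the best excess risk attainable from unlimited data is as follows.

| Kernel | Well-specified | Agnostic |
|---|---|---|
| Laplace, ReLU neural tangent | $\Theta(k^{-1})$ | $\Theta(k^{-1/2})$ |
| Matérn of order $\nu$ | $\Theta(k^{-2\nu})$ | $\Theta(k^{-\nu})$ |
| Gaussian | $e^{-\Theta(k\log k)}$ | $e^{-\Theta(k\log k)}$ |
| Polynomial of degree $p$, variance bound $\sigma^2\ge3$ | zero iff $k\ge 2p$ | zero iff $k\ge 2p$ |

The main obstacle is that the natural approach, truncating the feature map, is too inaccurate. For the Laplace kernel, degree-$D$ polynomials that are positive semidefinite in every dimension have uniform error $\Omega(D^{-1/2})$. Unrestricted polynomials achieve $O(1/D)$ (Remark 3.4). Our algorithm realizes this second rate.

### 1.2 Related Literature

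The closest work is that of Cesa-Bianchi et al. (2010; 2011). We use their model, their product estimator for powers of an inner product, and their idea of estimating the residual and the update direction from separate copies.

**Errors in Variables.** Nonparametric regression with noisy inputs is classically treated by deconvolution (Fan and Truong, 1993), and repeated measurements can identify an unknown noise law (Delaigle et al., 2008). These results assume additive noise independent of the input. Our lower bounds show that identification fails without this independence. Indefinite estimates of Gram matrices appear in work on sparse linear regression with noisy covariates (Loh and Wainwright, 2012).

**Limited Attribute Observation.** A related model reveals only a few coordinates of each input (Ben-David and Dichterman, 1998; Hazan and Koren, 2012). Bullins et al. (2016) proved that it has error floors for linear predictors under several losses.

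**Polynomial Methods in Statistics.** Pairing unbiased estimation of an approximating polynomial with a moment-matching lower bound goes back to Lepski et al. (1999); see also Cai and Low (2011). The scales $1/k$ and $1/\sqrt{k\log n}$ arise in estimating the distribution of the biases of $n$ coins, each tossed $k$ times (Tian et al., 2017; Vinayak et al., 2019). We find that the same scales govern kernel regression in arbitrary dimension under unknown noise.

**Other Related Work.** The quadratic advantage of Chebyshev truncation is classical (Newman and Rivlin, 1976), and related approximations speed up kernel computations (Aggarwal and Alman, 2022). The similarity between the Laplace and neural tangent kernels is studied by Bietti and Bach (2021) and Chen and Xu (2021).

## 2. Preliminaries

**Notation.** Let $[m]=\{1,\dots,m\}$ and $(m)_p=m(m-1)\cdots(m-p+1)$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. We write $\|\cdot\|_P$ for the norm of $L^2(P)$, and $\asymp$ for equality up to constant factors. The Chebyshev polynomial $T_j$ is defined by $T_j(\cos\theta)=\cos j\theta$.

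**Kernels.** Let $\mathcal X$ be the unit sphere of $\mathbb R^d$, where $d\ge2$. Let $K(x,x')=\kappa(\langle x,x'\rangle)$ be a continuous positive semidefinite kernel with $\kappa(1)=1$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\mathcal F$ for the unit ball of $\mathcal H$. Every $f\in\mathcal F$ satisfies $|f|\le1$.

Restricting $K$ to a great circle gives the expansion (Schoenberg, 1942)

$$\kappa=\sum_{j\ge0}c_jT_j,\qquad c_j\ge0,\qquad \sum_{j\ge 0}c_j=1 .$$

**Definition 2.1** (Chebyshev tail). For real $D\ge0$, let $\delta(D)=\sum_{j>D}c_j$.

### 2.1 Problem Formulation

Fix a noise level $\sigma>0$.

**Definition 2.2** (Copies and instances). A *copy* of $x$ is a random vector $\tilde x\in\mathbb R^d$ with $\mathbb E\tilde x=x$ and $\mathbb E\|\tilde x-x\|^2\le\sigma^2$. An *instance* is a law of $(x,y,\tilde x^1,\dots,\tilde x^k)$ with $x\in\mathcal X$ and $|y|\le1$, under which $\tilde x^1,\dots,\tilde x^k$ are independent copies of $x$ conditionally on $(x,y)$.

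**Learning objective.** The learner receives $n$ independent draws of $(y,\tilde x^1,\dots,\tilde x^k)$. It returns an arbitrary function $h:\mathcal X\to\mathbb R$, which is evaluated on clean inputs through

$$\operatorname{Risk}(h)=\mathbb E(h(x)-y)^2.$$

Let $P$ be the law of $x$ and let $f^*(x)=\mathbb E[y\mid x]$. The *misspecification* of the instance is $\inf_{f\in\mathcal F}\|f-f^*\|_P$, which is at most $1$.

**Definition 2.3** (Minimax excess risk). For $\Delta\in[0,1]$, let

$$\mathcal E_\Delta(n,k)=\inf_{\text{learners}}\ \sup_{\text{instances}}\Big(\mathbb E\operatorname{Risk}(h)-\inf_{f\in\mathcal F}\operatorname{Risk}(f)\Big),$$

where the supremum is over instances of misspecification at most $\Delta$. The *error floor* is $\mathcal E_\Delta(\infty,k)=\lim_{n\to\infty}\mathcal E_\Delta(n,k)$.

The case $\Delta=0$ is the well-specified problem, and $\Delta=1$ is the agnostic problem. Our bounds are expressed through

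$$\Phi_\Delta(\varepsilon)=\varepsilon+\Delta\sqrt\varepsilon .$$

**Motivating Examples.** The following tails are computed in Lemma A.3.

- **Matérn kernels.** These are $K(x,x')=\mathbb E\exp(-S\|x-x'\|^2/2)$, where $1/S$ has a Gamma law of shape $\nu>0$. They satisfy $\delta(D)\asymp(1+D)^{-2\nu}$. The Laplace kernel $e^{-\|x-x'\|}$ has $\nu=1/2$.
- **Neural tangent kernels.** The normalized tangent kernel of a bias-free ReLU network with a fixed positive number of hidden layers satisfies $\delta(D)\asymp(1+D)^{-1}$.
- **Gaussian kernels.** For $K(x,x')=\exp(-\lambda\|x-x'\|^2/2)$, we have $c_j\asymp(\lambda/2)^j/j!$.

## 3. Chebyshev Surrogate Descent (CSD)

Let $k\ge2$ and $m=\lfloor k/2\rfloor$. A *batch* is a tuple of $m$ vectors in $\mathbb R^d$. We identify a point $x$ with the batch $(x,\dots,x)$. The algorithm replaces $K$ by a function of two batches.

**Definition 3.1** (Surrogate). Let $\varepsilon\ge0$ and $V\ge1$. An *$(\varepsilon,V)$-surrogate* is a function $\Gamma(A,B)$ of two batches with the following properties.

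1. It is affine in each of its $2m$ vector arguments.
2. $|\Gamma(x,x')-K(x,x')|\le\varepsilon$ for all $x,x'\in\mathcal X$.
3. $\mathbb E\,\Gamma(A,B)^2\le V$ whenever $A$ consists of copies of some $x\in\mathcal X$, $B$ consists of copies of some $x'\in\mathcal X$, and all $2m$ copies are independent.

The copies in the third property may be noiseless. Fix an integer $D\le m$, and write $A=(a_1,\dots,a_m)$ and $B=(b_1,\dots,b_m)$. We use two surrogates. The first is fast to evaluate, and the second has a smaller second moment when $D\ll m$.

**Definition 3.2** (Paired surrogate). Write $\sum_{j\le D}c_jT_j(u)=\sum_{l\le D}\rho_lu^l$, and let

$$\Gamma^{\rm pair}_D(A,B)=\sum_{l\le D}\rho_l\prod_{i=1}^l\langle a_i,b_i\rangle .$$

**Definition 3.3** (Symmetrized surrogate). Let

$$H_j(x,x')=\|x\|^j\|x'\|^j\,T_j\!\left(\frac{\langle x,x'\rangle}{\|x\|\|x'\|}\right),\qquad G_D=\sum_{j\le D}c_jH_j .$$

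Since $T_j$ has the parity of $j$, the function $H_j$ is a polynomial, homogeneous of degree $j$ in each of $x$ and $x'$. For nonempty $I\subseteq[m]$, let $\bar a_I$ be the mean of the subsample $(a_i)_{i\in I}$, and let $w_I=(-1)^{m-|I|}|I|^m/m!$. For a polynomial $G(x,x')$, put

$$\widehat G(A,B)=\sum_{\emptyset\ne I,J\subseteq[m]}w_Iw_J\,G(\bar a_I,\bar b_J).$$

The symmetrized surrogate is $\Gamma_D^{\rm sym}=\widehat{G_D}$.

---

**Algorithm 1** `CSD` (Chebyshev Surrogate Descent)

**Require:** a surrogate $\Gamma$, a sample size $n$ and a parameter $\tau\ge1$. Set $\eta=\tau/n$.

1. **for** $t=1,\dots,n$ **do**
2. &emsp; Predict with $f_t(x)=\eta\sum_{i<t}r_i\,\Gamma(x,B_i)$.
3. &emsp; Receive $y_t$, and split $2m$ copies of $x_t$ into batches $A_t$ and $B_t$.
4. &emsp; Compute the residual $r_t=y_t-\eta\sum_{i<t}r_i\,\Gamma(A_t,B_i)$.
5. **return** $\bar f=\frac1n\sum_{t=1}^nf_t$.

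---

**Remark 3.4** (The cost of positive semidefiniteness). A polynomial $p(\langle x,x'\rangle)$ is positive semidefinite on spheres of every dimension exactly when its coefficients are nonnegative (Schoenberg, 1942). Let such a $p$ have degree $D$, and put $g(z)=p(1)-p(e^{-z})$. Comparing term by term gives $g(z/16)\le g(z)/10$ at $z=1/D$.

For the Laplace kernel, the corresponding function is $(1+o(1))\sqrt{2z}$, so the same ratio tends to $1/4$. The uniform error of $p$ is therefore $\Omega(D^{-1/2})$, whereas $\delta(D)=O(1/D)$.

## 4. Theoretical Guarantees and Analysis

We state the upper and lower bounds at an arbitrary degree, and then choose the degree to obtain the main result.

**Theorem 4.1** (Upper bound). *For $k\ge2$ and $0\le D\le k/2$,*

$$\mathcal E_\Delta(n,k)\le 8\,\Phi_\Delta(\delta(D))+7\,e^{7\sigma^2D^2/k}\,n^{-1/7}.$$

*Whenever the right side is below $1$, this bound is achieved by `CSD` with $\Gamma^{\rm sym}_{\lfloor D\rfloor}$.*

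**Theorem 4.2** (Lower bound). *Let $s=\lceil3/\sigma^2\rceil$ and $n,k\ge1$.*

*(i) For every real $D>0$,*

$$\mathcal E_\Delta(n,k)\ge\tfrac1{48}\,\Phi_\Delta(\delta(3D))-2nsk\,e^{-D^2/(2sk)}\,\mathbf 1\{D<sk\}.$$

*(ii) If $\sigma^2\ge3$, then $\mathcal E_\Delta(n,k)\ge c_j/400$ for every integer $j>k/2$.*

**Theorem 4.3** (Main result). *For every kernel as in §2, every $\Delta\in[0,1]$ and every $k\ge2$,*

$$\tfrac1{48}\,\Phi_\Delta(\delta(3sk))\le\mathcal E_\Delta(\infty,k)\le8\,\Phi_\Delta(\delta(k/2)).$$

*Let $D_*=\sqrt{k\min\{k,\log n\}}$. There are $c,C>0$, depending only on $\sigma$, such that for all $n\ge k$,*

$$\tfrac1{48}\,\Phi_\Delta(\delta(CD_*))-\frac1n\ \le\ \mathcal E_\Delta(n,k)\ \le\ 8\,\Phi_\Delta(\delta(cD_*))+7n^{-1/8}.$$

The first consequence answers the question of Cesa-Bianchi et al. about nonlinear kernels.

**Corollary 4.4** (When a fixed budget suffices). *If $\kappa$ is not a polynomial, then $\mathcal E_\Delta(\infty,k)>0$ for all $k$, $\sigma$ and $\Delta$. If $\kappa$ is a polynomial of degree $p\ge1$ and $\sigma^2\ge3$, then $\mathcal E_\Delta(\infty,k)=0$ if and only if $k\ge2p$.*

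**Corollary 4.5** (Rates for standard kernels). *The constants below depend only on $\sigma$ and $\kappa$.*

*(i) For a Matérn kernel of order $\nu$, all $k\ge2$ and all $n\ge\max\{k,k^{16\nu}\}$,*

$$\mathcal E_\Delta(n,k)\asymp\big(k\min\{k,\log n\}\big)^{-\nu}+\Delta\,\big(k\min\{k,\log n\}\big)^{-\nu/2}.$$

*The same holds with $\nu=1/2$ for ReLU neural tangent kernels.*

*(ii) For a Gaussian kernel, $\mathcal E_\Delta(\infty,k)=e^{-\Theta(k\log k)}$ as $k\to\infty$. Thus $\Theta\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ copies are necessary and sufficient for excess risk $\varepsilon$. If $\sigma^2\ge3$ and $k\ge2$, then $\mathcal E_0(\infty,k)\asymp(\lambda/2)^j/j!$ with $j=\lfloor k/2\rfloor+1$.*

**Sample complexity and optimality.** Consider agnostic learning with the Laplace kernel. With polynomially many examples, the optimal excess risk is of order $(k\log k)^{-1/4}$, only slightly below what averaging gives. It decreases to the floor $k^{-1/2}$ as $n$ grows to $e^{\Theta(k)}$, and that many examples are necessary.

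**Running time.** With the paired surrogate, `CSD` takes $O(n^2kd)$ arithmetic operations. Its excess risk is at most $8\Phi_\Delta(\delta(D))+7(3+3\sigma^2)^Dn^{-1/7}$, so it already attains our upper bound on the floor. The symmetrized surrogate gives the sharp dependence on $n$, at the cost of $2^k$ evaluations of $G_D$ for each pair of examples.

**Generalization to unnormalized inputs.** For Matérn kernels, the inputs need not have equal norms.

**Theorem 4.6.** *The rate in Corollary 4.5(i) for Matérn kernels also holds when $\mathcal X$ is the unit ball of $\mathbb R^d$.*

## 5. Proof Outline

The argument has three steps: a second-moment bound, a regret bound for indefinite surrogates, and a construction of indistinguishable instances.

**Step 1: Second Moments of the Surrogates.** The derivative of $T_D$ at $1$ is $D^2$, which makes $T_D(\langle x,x'\rangle)$ very sensitive to noise. The homogeneous polynomial $H_D$ agrees with it on the sphere, but its derivatives of order $p$ there have norm at most $D^p$. This gives the following lemma, proved in Appendix B.

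**Lemma 5.1.** *For every integer $0\le D\le m$, the function $\Gamma_D^{\rm sym}$ is a $\big(\delta(D),\,e^{2e\sigma^2D^2/m}\big)$-surrogate, and $\Gamma_D^{\rm pair}$ is a $\big(\delta(D),\,(3+3\sigma^2)^{2D}\big)$-surrogate.*

**Step 2: Descent with an Indefinite Kernel.** The expected residuals solve a triangular linear system. Positivity of the true kernel makes this system coercive. Replacing the kernel by the surrogate changes the coercivity constant by $O(\tau\varepsilon)$, and the same coercivity controls the fluctuations. The resulting bound applies to every fixed sequence of inputs.

**Theorem 5.2** (Regret of `CSD`). *Let $K$ be a positive semidefinite kernel on any set $\mathcal X\subseteq\mathbb R^d$ with $K(x,x)\le1$, and let $\Gamma$ be an $(\varepsilon,V)$-surrogate. Fix $x_1,\dots,x_n\in\mathcal X$. Suppose that the rounds are independent, that $|y_t|\le1$, and that conditionally on $y_t$ the learner receives independent copies of $x_t$. Put $\mu_t=\mathbb Ey_t$. If $\tau\ge1$, $\tau\varepsilon\le1/4$ and $n\ge72\tau^4V^2$, then every $f\in\mathcal F$ satisfies*

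$$\frac1n\sum_{t=1}^n\mathbb E\big[(f_t(x_t)-y_t)^2-(f(x_t)-y_t)^2\big]\le\frac2\tau+2\tau\varepsilon\Delta_f^2+\frac{224\,\tau^6V^3}{n},$$

*where $\Delta_f^2=\frac1n\sum_t(f(x_t)-\mu_t)^2$.*

Choosing $1/\tau$ of order $\varepsilon+\Delta\sqrt\varepsilon$ produces the function $\Phi_\Delta$. The proof is in Appendix C.

**Step 3: Hiding High Frequencies.** We place the inputs on a great circle and choose noise whose likelihood is a trigonometric polynomial in the angle. The data then carry no information about frequencies above $O(k)$, and almost none about frequencies above $O(\sqrt{k\log n})$. An input law supported on a suitable arithmetic progression hides a constant fraction of the entire Chebyshev tail at once. The proof is in Appendix D.

## 6. Conclusion

The value of repeated measurements for kernel regression is determined by the Chebyshev tail of the kernel. With $n$ examples and $k$ copies of each, a learner can resolve degrees up to order $\sqrt{k\min\{k,\log n\}}$, in any dimension and without knowing the noise law.

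**Limitations and Future Work.** Our results concern the squared loss. The additive term $n^{-1/8}$ is not optimized, so the finite-sample bounds match only when the tail term dominates it. For general kernels, the two bounds differ by a constant factor in the degree, and we have not determined the sharp dependence on $\sigma$. The output of `CSD` is a polynomial that need not lie in $\mathcal F$, and Theorem 5.2 treats sequences fixed in advance. It remains open whether the sharp finite-sample rate can be reached in time polynomial in both $n$ and $k$.

## Impact Statement

This work is theoretical. Its bounds may help in dividing a measurement budget between new examples and repeated measurements.

---

**Outline of the Appendices.**

- Appendix A collects background results and computes the Chebyshev tails.
- Appendix B bounds the second moments of the surrogates.
- Appendix C proves the regret bound and Theorem 4.1.
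- Appendix D proves Theorem 4.2.
- Appendix E derives the main result and its corollaries.
- Appendix F treats inputs in the unit ball.

## A. Mathematical Background

The norm of a multilinear form is its largest absolute value on unit vectors.

**Theorem A.1** (Banach, 1938). *A symmetric multilinear form $M$ on a real Euclidean space has norm $\sup_{\|v\|=1}|M(v,\dots,v)|$.*

Suppose a form is symmetric within each of two groups of arguments. Applying the theorem twice shows that its norm is the supremum of $|M(v,\dots,v;v',\dots,v')|$ over unit vectors $v,v'$.

The next lemma describes the polar form of a polynomial (Ramshaw, 1989). For random arguments, its expansion is the decomposition of Hoeffding (1948).

**Lemma A.2.** *Let $g$ be a polynomial of degree at most $m$ on $\mathbb R^d$, and let $\hat g(A)=\sum_{I\ne\emptyset}w_Ig(\bar a_I)$. For every $x\in\mathbb R^d$, with $\zeta_i=a_i-x$,*

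$$\hat g(A)=\sum_{I\subseteq[m]}\frac{\nabla^{|I|}g(x)[(\zeta_i)_{i\in I}]}{(m)_{|I|}} .$$

*In particular, $\hat g$ is affine in each $a_i$, and $\hat g(x,\dots,x)=g(x)$.*

*Proof.* The polynomial $(x,z)\mapsto z^mg(x/z)$ is homogeneous of degree $m$ on $\mathbb R^{d+1}$. Let $M$ be its symmetric $m$-linear form. The polarization identity gives

$$M\big((a_1,1),\dots,(a_m,1)\big)=\frac1{m!}\sum_{I\ne\emptyset}(-1)^{m-|I|}|I|^mg(\bar a_I)=\hat g(A).$$

Substitute $(a_i,1)=(x,1)+(\zeta_i,0)$ and expand. Differentiating $g(x)=M((x,1),\dots,(x,1))$ identifies the resulting terms:

$$\nabla^pg(x)[\zeta_1,\dots,\zeta_p]=(m)_p\,M\big((\zeta_1,0),\dots,(\zeta_p,0),(x,1),\dots,(x,1)\big).\qquad\square$$

**Lemma A.3.** *The three estimates in the motivating examples of §2.1 hold.*

*Proof.* Write $\langle x,x'\rangle=\cos\theta$, so that $\|x-x'\|^2/2=1-\cos\theta$. For the tail estimates it suffices to consider $D\ge1$.

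*Gaussian kernels.* The function $e^{-\lambda(1-\cos\theta)}$ is the characteristic function of the difference $N$ of two independent Poisson variables of mean $\lambda/2$. Thus $c_j=\Pr(|N|=j)$. For $j\ge1$,

$$c_j=2e^{-\lambda}\sum_{i\ge0}\frac{(\lambda/2)^{j+2i}}{i!\,(j+i)!}.$$

The sum lies between $(\lambda/2)^j/j!$ and $e^{\lambda^2/4}(\lambda/2)^j/j!$.

*Matérn kernels.* Take the same variable $N$ with the random parameter $\lambda=S$. Then $\delta(D)=\Pr(|N|>D)$, and $\Pr(S>z)\asymp z^{-\nu}$ for $z\ge1$. Given $S$, the even cumulants of $N$ equal $S$ and the odd ones vanish. Hence

$$\mathbb E[N^2\mid S]=S,\qquad\mathbb E[N^4\mid S]=S+3S^2,\qquad\mathbb E[N^{2r}\mid S]\le C_r(1+S^r).$$

The Paley–Zygmund inequality gives $\delta(D)\ge\Pr(S>2D^2)/16$. For an integer $r>\nu$, Markov's inequality gives

$$\delta(D)\le\Pr(S>D^2)+C_rD^{-2r}\big(1+\mathbb E[S^r\mathbf 1\{S\le D^2\}]\big)=O(D^{-2\nu}).$$

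*Neural tangent kernels.* With $\ell\ge1$ hidden layers, $\kappa(\cos\theta)=\Theta_\ell/(\ell+1)$, where $\theta_0=\theta$, $\Theta_0=\cos\theta$, and

$$\cos\theta_{i+1}=\frac{\sin\theta_i+(\pi-\theta_i)\cos\theta_i}{\pi},\qquad\Theta_{i+1}=\Big(1-\frac{\theta_i}\pi\Big)\Theta_i+\cos\theta_{i+1}$$

(see Bietti and Bach, 2021). As $\theta\downarrow0$, induction gives $\theta_i\sim\theta$ and $1-\kappa(\cos\theta)\sim\ell\theta/(2\pi)$.

Average the identity $1-\kappa(\cos\theta)=\sum_jc_j(1-\cos j\theta)$ over $\theta\in[0,2/D]$. Each $j>D$ contributes at least $c_j/2$, so $\delta(D)=O(1/D)$. Summation by parts then gives $\sum_{j\le D}j^2c_j=O(D)$. Therefore

$$1-\kappa(\cos\theta)\le O(D\theta^2)+2\delta(D).$$

Taking $\theta$ to be a sufficiently small constant multiple of $1/D$ gives $\delta(D)=\Omega(1/D)$. $\square$

## B. Second Moments of the Surrogates

**Lemma B.1.** *Let $G(x,x')$ be a polynomial of degree at most $m$ in each of $x$ and $x'$. Suppose that, at a given pair $(x,x')$, the form $\nabla_x^p\nabla_{x'}^qG$ has norm at most $M_0D^{p+q}$ for all $p,q\ge0$. If $A$ and $B$ consist of mutually independent copies of $x$ and $x'$, respectively, then*

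$$\mathbb E\,\widehat G(A,B)^2\le M_0^2\,e^{2e\sigma^2D^2/m}.$$

*Proof.* Put $\zeta_i=a_i-x$ and $\zeta'_i=b_i-x'$. Applying Lemma A.2 in both variables gives

$$\widehat G(A,B)=\sum_{I,J\subseteq[m]}\frac{\nabla_x^{|I|}\nabla_{x'}^{|J|}G(x,x')[(\zeta_i)_{i\in I};(\zeta'_j)_{j\in J}]}{(m)_{|I|}\,(m)_{|J|}} .$$

Distinct terms are orthogonal, since some independent centered vector appears in exactly one of them, and appears linearly. A numerator with $|I|=p$ and $|J|=q$ has second moment at most $M_0^2(\sigma D)^{2(p+q)}$. Thus

$$\mathbb E\,\widehat G(A,B)^2\le M_0^2\Big(\sum_{p=0}^m\frac{(\sigma D)^{2p}}{p!\,(m)_p}\Big)^2 .$$

The claim follows from $(m)_p\ge(m!)^{p/m}\ge(m/e)^p$. $\square$

**Proof of Lemma 5.1.** Both surrogates are affine in each vector argument. At points $x,x'$ of the sphere, both equal $\sum_{j\le D}c_jT_j(\langle x,x'\rangle)$, which is within $\delta(D)$ of $K(x,x')$. It remains to bound their second moments.

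Let $M_j$ be the multilinear form of $H_j$, symmetric within each of two groups of $j$ arguments. Since $|H_j|\le1$ on pairs of unit vectors, Theorem A.1 shows that $M_j$ has norm at most $1$.

For $p,q\le j$, the derivative $\nabla_x^p\nabla_{x'}^qH_j(x,x')$ is $(j)_p(j)_q$ times the form obtained by fixing $j-p$ arguments of $M_j$ at $x$ and $j-q$ at $x'$. Higher derivatives vanish. On the sphere, each such derivative therefore has norm at most $D^{p+q}$ when $j\le D$. Since $\sum_jc_j=1$, Lemma B.1 applies to $G_D$ with $M_0=1$.

For the paired surrogate, the recurrence $T_{j+1}(u)=2uT_j(u)-T_{j-1}(u)$ shows that the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Hence $\sum_l|\rho_l|\le3^D$. Also $\mathbb E\langle a_i,b_i\rangle^2\le(1+\sigma^2)^2$. Independence and the triangle inequality bound the $L^2$ norm of $\Gamma_D^{\rm pair}(A,B)$ by $3^D(1+\sigma^2)^D$. $\square$

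## C. Regret with an Indefinite Surrogate

**Proof of Theorem 5.2.** Let $\mathcal P_t$ be the $\sigma$-field of all rounds before $t$. The residual $r_i$ is determined by $(\mathcal P_i,y_i,A_i)$. Conditionally on these, $B_i$ consists of independent copies of $x_i$. By the first property of a surrogate, every fixed batch $A$ satisfies

$$\mathbb E[\Gamma(A,B_i)\mid\mathcal P_i,y_i,A_i]=\Gamma(A,x_i).\tag{1}$$

The third property gives $\mathbb E[r_i^2\,\Gamma(A_t,B_i)^2]\le V\,\mathbb Er_i^2$ for $i<t$. By induction, $R=\max_t\mathbb Er_t^2$ is finite.

Define the $n\times n$ matrix $L_{ti}=\eta\,\Gamma(x_t,x_i)\mathbf 1\{i<t\}$, and let $\bar r=\mathbb Er$. Taking expectations in the algorithm and using (1),

$$(I+L)\bar r=\mu,\qquad\mathbb Ef_t(x_t)=\mu_t-\bar r_t.\tag{2}$$

*Coercivity.* For $v\in\mathbb R^n$, let $g_v=\sum_iv_iK(\cdot,x_i)\in\mathcal H$. Then

$$\sum_{i<t}v_iv_tK(x_t,x_i)\ge\tfrac12\|g_v\|_{\mathcal H}^2-\tfrac12\|v\|^2 .$$

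Replacing $K$ by $\Gamma$ changes the left side by at most $\varepsilon\sum_{i<t}|v_iv_t|\le\varepsilon n\|v\|^2/2$. Put $\gamma=\eta+\tau\varepsilon$. The hypotheses give $\gamma\le1/2$, and we obtain

$$\langle v,(I+L)v\rangle\ge\Big(1-\frac\gamma2\Big)\|v\|^2+\frac\eta2\|g_v\|_{\mathcal H}^2.\tag{3}$$

In particular, $\|(I+L)^{-1}\|^2\le2$. By (2), $\|\bar r\|^2\le2n$.

*The mean.* This step adapts the gradient descent bound of Cesa-Bianchi et al. (1996). By the reproducing property,

$$\langle\bar r,\mu\rangle=\sum_t\bar r_t\big(\mu_t-f(x_t)\big)+\langle g_{\bar r},f\rangle_{\mathcal H}\le\frac{\|\bar r\|^2}2+\frac{n\Delta_f^2}2+\frac\eta2\|g_{\bar r}\|_{\mathcal H}^2+\frac1{2\eta}.$$

Combining this with (2) and (3) gives $(1-\gamma)\|\bar r\|^2\le n\Delta_f^2+1/\eta$. Hence

$$\frac{\|\bar r\|^2}n-\Delta_f^2\le2\gamma\Delta_f^2+\frac2\tau.\tag{4}$$

*The fluctuations.* Let $A$ be either $A_t$ or the noiseless batch $x_t$. In both cases $A$ is independent of $\mathcal P_t$. Write $\eta\sum_{i<t}r_i\Gamma(A,B_i)=X_t(A)+Y_t(A)+Z_t(A)$, where

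$$X_t(A)=\eta\sum_{i<t}\bar r_i\,\Gamma(A,x_i),\qquad Y_t(A)=\eta\sum_{i<t}(r_i-\bar r_i)\,\Gamma(A,x_i),$$

$$Z_t(A)=\eta\sum_{i<t}r_i\big(\Gamma(A,B_i)-\Gamma(A,x_i)\big).$$

Cauchy–Schwarz gives $\mathbb EX_t(A)^2\le\eta^2\|\bar r\|^2nV\le2\tau^2V$. By (1), the summands of $Z_t(A)$ are martingale differences conditionally on $A$. Therefore

$$\mathbb EZ_t(A)^2\le\eta^2nVR=\tau^2VR/n.\tag{5}$$

To bound $Y_t(A)$, let $\xi_t=r_t-\mathbb E[r_t\mid\mathcal P_t]$ and $z_t=Z_t(x_t)$. We have

$$\mathbb E[r_t\mid\mathcal P_t]=\mu_t-f_t(x_t)=\mu_t-(Lr)_t-z_t,$$

so $(I+L)(r-\bar r)=\xi-z$. The $\xi_t$ are orthogonal with second moments at most $R$, and $\mathbb E\|z\|^2\le\tau^2VR$ by (5). Thus every deterministic $v\in\mathbb R^n$ satisfies

$$\mathbb E\langle v,r-\bar r\rangle^2=\mathbb E\big\langle(I+L)^{-\top}v,\ \xi-z\big\rangle^2\le4\|v\|^2(R+\tau^2VR)\le8\tau^2VR\,\|v\|^2 .$$

Condition on $A$ and apply this with $v_i=\eta\,\Gamma(A,x_i)\mathbf 1\{i<t\}$. This is valid because $A$ is independent of $(r_i)_{i<t}$. Since $\mathbb E\|v\|^2\le\tau^2V/n$, we get $\mathbb EY_t(A)^2\le8\tau^4V^2R/n$. Together with (5),

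$$\mathbb E\big(Y_t(A)+Z_t(A)\big)^2\le18\,\tau^4V^2R/n.\tag{6}$$

Conditionally on $A$, the sum $Y_t(A)+Z_t(A)$ has mean zero, so it is orthogonal to $X_t(A)$. Taking $A=A_t$ in the definition of $r_t$ gives

$$R\le2+2\big(2\tau^2V+18\tau^4V^2R/n\big)\le6\tau^2V+R/2 .$$

Hence $R\le12\tau^2V$. Taking $A=x_t$ in (6) now yields

$$\operatorname{Var}f_t(x_t)\le216\,\tau^6V^3/n.\tag{7}$$

*The regret.* The prediction $f_t(x_t)$ is independent of $y_t$. By (2), the expected regret in round $t$ equals

$$\operatorname{Var}f_t(x_t)+\bar r_t^{\,2}-(f(x_t)-\mu_t)^2.$$

Average over $t$, apply (4) and (7), and use $2\eta\Delta_f^2\le8\tau/n$. $\square$

**Corollary C.1.** *If an $(\varepsilon,V)$-surrogate exists, then $\mathcal E_\Delta(n,k)\le8\Phi_\Delta(\varepsilon)+7(V^3/n)^{1/7}$.*

*Proof.* Put $u=(V^3/n)^{1/7}$ and $1/\tau=4\varepsilon+\Delta\sqrt\varepsilon+3u$. If $\tau<1$, the claimed bound exceeds $1$ and the zero predictor satisfies it. Otherwise $\tau\varepsilon\le1/4$ and $72\tau^4V^2/n\le72u^3/81\le1$, so Theorem 5.2 applies.

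Fix $f\in\mathcal F$, and apply the theorem conditionally on $x_1,\dots,x_n$. We have $\mathbb E\Delta_f^2=\|f-f^*\|_P^2$ and $\mathbb E(f_t(x_t)-y_t)^2=\mathbb E\operatorname{Risk}(f_t)$. Convexity of the risk gives

$$\mathbb E\operatorname{Risk}(\bar f)-\operatorname{Risk}(f)\le\frac2\tau+2\tau\varepsilon\|f-f^*\|_P^2+224\,\tau^6u^7 .$$

Let $f$ approach the infimum of the risk over $\mathcal F$, which also minimizes $\|f-f^*\|_P$. In the limit, the second term is at most $2\Delta\sqrt\varepsilon$. The third is at most $u$. The total is at most $8\varepsilon+4\Delta\sqrt\varepsilon+7u$. $\square$

**Proof of Theorem 4.1.** Apply Corollary C.1 to $\Gamma^{\rm sym}_{\lfloor D\rfloor}$, noting that $\delta(\lfloor D\rfloor)=\delta(D)$. Since $m\ge k/3$ and $18e<49$, Lemma 5.1 gives $V^3\le e^{49\sigma^2D^2/k}$. $\square$

The bound for the paired surrogate in §4 follows in the same way.

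## D. Lower Bounds

### D.1 The Noise

Let $e(\theta)=(\cos\theta,\sin\theta,0,\dots,0)$. Densities and $L^1$ norms below refer to the uniform probability measure on angles. Given $x=e(\theta)$, draw $\phi$ with density $w(\phi-\theta)$, where $w(\xi)$ is proportional to $(1+\cos\xi)^s$. Return

$$\tilde x=(1+1/s)\,e(\phi).$$

The expansion $(1+\cos\xi)^s=2^{-s}\sum_{|l|\le s}\binom{2s}{s+l}e^{il\xi}$ shows that $\mathbb Ee^{i(\phi-\theta)}=s/(s+1)$. Hence $\mathbb E\tilde x=x$, and

$$\mathbb E\|\tilde x-x\|^2=(1+1/s)^2-1\le3/s\le\sigma^2 .$$

So $\tilde x$ is a copy of $x$. The joint density of $k$ independent angles is a trigonometric polynomial in $\theta$:

$$p_\theta(\phi_1,\dots,\phi_k)=\prod_{j=1}^kw(\phi_j-\theta)=\sum_{|l|\le sk}q_l(\phi_1,\dots,\phi_k)\,e^{il\theta}.\tag{8}$$

**Lemma D.1.** *For every $l$, we have $\|q_l\|_{L^1}\le e^{-l^2/(2sk)}$.*

*Proof.* For real $\xi$ and $\gamma$, we have $|1+\cos(\xi+i\gamma)|=\cos\xi+\cosh\gamma$. All moments of $\cos\xi$ under the uniform measure are nonnegative, and $\cosh\gamma\ge1$. Expanding the $s$-th power therefore gives

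$$\|w(\cdot+i\gamma)\|_{L^1}\le(\cosh\gamma)^s\le e^{s\gamma^2/2}.$$

It follows that $\|p_{\theta+i\gamma}\|_{L^1}\le e^{sk\gamma^2/2}$. By (8), $q_l$ is the average over $\theta$ of $p_{\theta+i\gamma}\,e^{-il(\theta+i\gamma)}$. Thus $\|q_l\|_{L^1}\le e^{l\gamma+sk\gamma^2/2}$. Take $\gamma=-l/(sk)$. $\square$

### D.2 A Function Invisible at Low Frequencies

For $j\ge1$, define

$$\psi_j=\frac1\pi\int_0^{2\pi}K(\cdot,e(\phi))\cos(j\phi)\,d\phi\in\mathcal H .$$

The Chebyshev expansion and the reproducing property give

$$\psi_j(e(\theta))=c_j\cos j\theta,\qquad\langle\psi_j,\psi_l\rangle_{\mathcal H}=c_j\mathbf 1\{j=l\}.\tag{9}$$

**Lemma D.2.** *Suppose $D>0$ and $\delta(3D)>0$. There are a law $P$ on angles, a function $u$ with $|u|\le1$, and a number $\beta\in\big[\frac12\sqrt{\delta(3D)},1\big]$ with the following properties.*

1. *Some $f\in\mathcal F$ satisfies $f(e(\theta))=\beta u(\theta)$ for all $\theta$.*
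2. *$\|u\|_P^2\ge1/6$.*
3. *$\mathbb E_P[u(\theta)e^{il\theta}]=0$ for every integer $l$ with $|l|\le D$.*

*Proof.* For $\omega\in(0,\pi/(3D)]$, let

$$J_\omega=\{j>3D:\cos(j\omega)\le-1/2\}.$$

If $T\ge\pi$, the set where $\cos\xi\le-1/2$ occupies at least a quarter of $[0,T]$. Indeed, the proportion is $1/3$ at $T=\pi$. Its later local minima occur at $T=2\pi/3+2\pi r$ for integers $r\ge1$, and equal $r/(3r+1)$.

Thus, if $\omega$ is uniform on its interval, each $j>3D$ belongs to $J_\omega$ with probability at least $1/4$. We may fix $\omega$ so that $J=J_\omega$ satisfies

$$\beta^2:=\sum_{j\in J}c_j\ge\delta(3D)/4 .$$

Let $u(\theta)=\beta^{-2}\sum_{j\in J}c_j\cos j\theta$. Then $|u|\le u(0)=1$. By (9), the function $f=\beta^{-1}\sum_{j\in J}\psi_j$ has norm one and gives the first property.

Let $\chi$ be the $2\pi$-periodic function equal to $\max\{0,1-3|\xi|/\pi\}$ on $[-\pi,\pi]$. Its Fourier coefficients are

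$$\frac16\left(\frac{\sin(\pi r/6)}{\pi r/6}\right)^2,\qquad r\in\mathbb Z .$$

They are nonnegative and sum to $\chi(0)=1$. So $\chi$ is the characteristic function of an integer random variable $N$ with $\Pr(N=0)=1/6$. Let $P$ be the law of $\omega N$ modulo $2\pi$. The atom at zero gives the second property.

Finally,

$$\mathbb E_P[u(\theta)e^{il\theta}]=\frac1{2\beta^2}\sum_{j\in J}c_j\big(\chi(l\omega+j\omega)+\chi(l\omega-j\omega)\big).$$

For $j\in J$, the point $j\omega$ is at distance at least $2\pi/3$ from $2\pi\mathbb Z$. For $|l|\le D$, we have $|l\omega|\le\pi/3$. Every term therefore vanishes. $\square$

### D.3 Proof of Theorem 4.2

The instance with $y=0$ shows that $\mathcal E_\Delta(n,k)\ge0$. We may thus assume $\delta(3D)>0$ in part (i) and $c_j>0$ in part (ii).

**Part (i).** Take $P,u,\beta,f$ from Lemma D.2, and let $\alpha=\min\{1,\beta+\Delta\}$. Then $\alpha\ge\beta$ and $\alpha\ge(\beta+\Delta)/2$.

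Define two instances, indexed by a sign. In both, $\theta\sim P$, $x=e(\theta)$, and the copies are drawn as in §D.1, independently of $y$ given $\theta$. The label $y\in\{-1,1\}$ has conditional mean $\pm\alpha u(\theta)$. The comparators $\pm f$ show that the misspecification is at most $\alpha-\beta\le\Delta$.

One observation has density $\frac12\mathbb E_P[(1\pm y\alpha u(\theta))p_\theta]$. By (8) and Lemmas D.1 and D.2, the total variation distance between the two densities is

$$\alpha\,\big\|\mathbb E_P[u(\theta)p_\theta]\big\|_{L^1}\le\sum_{D<|l|\le sk}\|q_l\|_{L^1}\le2sk\,e^{-D^2/(2sk)}\,\mathbf 1\{D<sk\}.$$

The distance $\mathrm{TV}$ between the laws of the two full samples is at most $n$ times this quantity.

Every predictor $h$, viewed as a function of the angle, satisfies

$$\|h-\alpha u\|_P^2+\|h+\alpha u\|_P^2\ge2\alpha^2\|u\|_P^2.$$

Integrate this against the minimum of the two sample laws, which has mass $1-\mathrm{TV}$, and over the learner's randomness. The comparators are at squared distance $(\alpha-\beta)^2\|u\|_P^2$ from the regression functions. The average of the two expected excess risks is therefore at least

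$$\big((1-\mathrm{TV})\alpha^2-(\alpha-\beta)^2\big)\|u\|_P^2\ \ge\ \frac{\alpha\beta}6-\mathrm{TV}\ \ge\ \frac{\Phi_\Delta(\delta(3D))}{48}-\mathrm{TV}.$$

**Part (ii).** Now $s=1$, so $p_\theta$ has degree at most $k<2j$. By (9), the function $g(\theta)=\sqrt{c_j}\cos j\theta$ is the restriction of an element of $\mathcal F$. Consider two well-specified instances with labels in $\{-1,1\}$.

- In the first, $\theta$ has the uniform law $U$ and the regression function is $g$.
- In the second, $\theta$ has density $1+\frac12\cos2j\theta$ and the regression function is $\frac45g$.

The two input densities differ only at frequency $2j$. Their products with the regression functions differ only at frequency $3j$, because

$$\tfrac45g(\theta)\big(1+\tfrac12\cos2j\theta\big)=g(\theta)+\tfrac15\sqrt{c_j}\cos3j\theta .$$

Hence the observations have the same law in both instances. Both input densities are at least $1/2$, so the two excess risks of any predictor $h$ sum to at least

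$$\tfrac12\big(\|h-g\|_U^2+\|h-\tfrac45g\|_U^2\big)\ge\tfrac1{100}\|g\|_U^2=\frac{c_j}{200}.$$

One of the two expected excess risks is at least $c_j/400$. $\square$

## E. The Main Result and Its Corollaries

**Proof of Theorem 4.3.** For the floor, apply Theorem 4.1 with $D=k/2$ and let $n\to\infty$. Then apply Theorem 4.2(i) with $D=sk$.

For finite $n$, let $c=\min\{1/2,1/(20\sigma)\}$ and apply Theorem 4.1 with $D=cD_*$. Then $D\le k/2$ and $7\sigma^2D^2/k\le(\log n)/56$, so the second term is at most $7n^{-1/8}$.

For the lower bound, apply Theorem 4.2(i) with

$$D=\min\Big\{sk,\ \sqrt{2sk\log(2skn^2)}\Big\}.$$

The subtracted term is at most $1/n$. Since $n\ge k\ge2$, we have $3D\le CD_*$ for a constant $C$ depending only on $s$. $\square$

**Proof of Corollary 4.4.** If $\kappa$ is not a polynomial, then $\delta(3sk)>0$, and Theorem 4.2(i) with $D=sk$ gives a positive floor. If $\kappa$ has degree $p$, then $c_p>0$ and $\delta(p)=0$. Apply Theorem 4.2(ii) when $k<2p$, and Theorem 4.3 when $k\ge2p$. $\square$

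**Proof of Corollary 4.5.** For part (i), Lemma A.3 gives $\delta(cD_*)\asymp\delta(CD_*)\asymp D_*^{-2\nu}$. The condition on $n$ gives

$$n^{-1/8}\le k^{-2\nu}\le D_*^{-2\nu},\qquad n^{-1}\le n^{-7/8}D_*^{-2\nu}.$$

Both additive terms in Theorem 4.3 are thus absorbed once $n$ exceeds a constant. For smaller $n$, the budget $k\le n$ is also bounded. In that case $\mathcal E_\Delta(n,k)$ lies between the positive constant $\delta(3sk)/48$ and $1$.

For part (ii), Lemma A.3 gives $\delta(D)\asymp c_{\lfloor D\rfloor+1}=e^{-(1+o(1))D\log D}$. The first claim follows from Theorem 4.3, and inverting it gives the number of copies. The last claim follows from Theorems 4.2(ii) and 4.3. $\square$

## F. Extension to Inputs in the Unit Ball

We use a consequence of V. A. Markov's coefficient inequality (see Rivlin, 1990). If a real polynomial $g$ has degree at most $D$ and $|g|\le1$ on $[-1,1]$, then $|g^{(p)}(0)|\le D^p$ for every $p\ge0$.

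**Proof of Theorem 4.6.** The instances and comparators of Appendix D remain valid on the ball, so only the upper bound needs proof.

Let $\Omega=\sqrt S\,Z$, where $Z$ is standard normal and independent of $S$. Then $K(x,x')=\mathbb E\cos(\Omega\|x-x'\|)$, and $\Pr(|\Omega|>z)=O(z^{-2\nu})$. For an integer $1\le D\le m$, define

$$G(x,x')=\mathbb E\Big[\mathbf 1\{|\Omega|\le D/24\}\sum_{2l\le D}\frac{(-1)^l\,\Omega^{2l}\|x-x'\|^{2l}}{(2l)!}\Big].$$

This is a polynomial of degree at most $D$ in each of $x$ and $x'$. When $\|x\|,\|x'\|\le2$, the Taylor remainder of the cosine is at most $(D/6)^{D+1}/(D+1)!\le2^{-D}$. On this larger ball, therefore,

$$|G|\le2,\qquad|G-K|\le\Pr(|\Omega|>D/24)+2^{-D}=O(D^{-2\nu}).$$

Fix $x,x'$ in the unit ball and unit vectors $v,v'$. The polynomial $(z,z')\mapsto G(x+zv,x'+z'v')$ is bounded by $2$ on $[-1,1]^2$. Apply Markov's inequality in each variable, and then Theorem A.1. This shows that $\nabla_x^p\nabla_{x'}^qG(x,x')$ has norm at most $2D^{p+q}$.

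By Lemmas A.2 and B.1, $\widehat G$ is an $\big(O(D^{-2\nu}),\,4e^{2e\sigma^2D^2/m}\big)$-surrogate on the unit ball. Take $D=\lfloor cD_*\rfloor$, with $c$ as in Appendix E. Corollary C.1 gives excess risk

$$O\big(\Phi_\Delta(D_*^{-2\nu})+n^{-1/8}\big),$$

and the last term is absorbed as before. If $\lfloor cD_*\rfloor=0$, then $D_*$ is bounded and the zero predictor suffices. $\square$
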